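# Inventory Learning for a One-Warehouse Multistore System with Scarce Stock and a Random Season Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bekci, Gümüş, and Miao (2023) obtain $\tilde O(N\sqrt T)$ regret for a warehouse that distributes a fixed stock to $N$ stores over $T$ periods while learning from censored demand. We ask how far this rate can be lowered when demand need not have a density. The answer depends on how the season ends. We let the season length $\tau$ have a known law with mean $T$, and we measure regret against the optimal policy that knows the demand law but not the end date. Demand is i.i.d. over time, bounded, and bounded away from zero. Stock is scarce, meaning that its Lagrangian price is bounded away from zero. For $N\ge2$ and a fixed season, we prove an $\Omega(N\sqrt T)$ lower bound. For $N\ge2$ and a Weibull season of fixed shape $k$, we prove that the minimax regret is $NT^{k/(2k+1)}$ up to logarithmic factors. Thus every exponent in $(0,1/2)$ occurs, and discounted costs give the exponent $1/3$. These rates follow from upper and lower bounds for all season laws with $\mathbb P(\tau=t)=O(1/t)$. The upper bound uses only sales data, and the lower bound holds even if demand is fully observed.

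**Keywords:** inventory control • demand learning • one-warehouse multistore system • censoring • random horizon • minimax regret

## 1. Introduction

A retailer of seasonal goods often buys a product once, keeps it in a central warehouse, and ships it to stores as sales come in. The product is new, so its demand must be learned from those sales. The retailer may also be unsure how long the product will sell, because a change in weather or taste can end the season.

With a fixed season, this is the one-warehouse multistore (OWMS) learning problem of Bekci et al. (2023). They give $\tilde O(N\sqrt T)$ regret bounds for continuous and for discrete demand, and they ask whether the rate is optimal. For demand with a regular density, they conjecture a logarithmic rate.

Store demand is usually a small integer, however, and without a density there is a familiar obstacle. The distribution function can be flat at a height within $T^{-1/2}$ of the critical fractile. The learner then cannot tell whether one more unit is worth stocking, and loses order $T^{-1/2}$ per period throughout the season.

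We show that scarce stock and an uncertain end date together weaken this obstacle. As the season goes on and stock runs down, the critical fractile of the Lagrangian relaxation falls, so it cannot stay near a flat part for long. For intuition, suppose that the season ends with probability $1/T$ in each period. By period $t$, the fractile has moved by about $t/T$, and the statistical error is about $t^{-1/2}$. The two are equal at $t=T^{2/3}$, by which time the learner has lost order $T^{1/3}$. The benchmark faces the same uncertain ending, so what falls is the cost of learning demand, not necessarily the total cost.

We write $x^+=\max(x,0)$, and a tilde on an asymptotic order hides powers of $\log(2NT)$. Our results assume bounded costs and demand, with demand and holding costs bounded away from zero (Assumption 1), and scarce stock (Assumption 2).

1. **An algorithm for censored demand.** We introduce a quantity $\Psi$ that measures the longest stretch during which the season is unlikely to end. If $t\,\mathbb P(\tau=t)$ is bounded, our *layer retirement* algorithm has regret $\tilde O(N\Psi)$ (Theorem 1). Demand may be discrete, continuous, or mixed, and it may be dependent across stores. Costs may differ across stores.

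2. **A lower bound.** For the same season laws, and for a fixed season, every policy with $N\ge2$ stores has worst-case regret $\Omega(N\Psi)-O(N)$ (Theorem 2). The two theorems evaluate $\Psi$ at different constant thresholds, which does not affect the orders in Table 1.

3. **The role of a deadline.** A steadily falling fractile is not enough. We construct a season law with $\Psi=O(T^{1/3})$ and a hard deadline for which the regret is $\Omega(N\sqrt T)$, using perfectly correlated stores (Proposition 1).

**Table 1.** Minimax regret under Assumptions 1 and 2, for $N\ge2$ and large $T$

| Season length | Regret |
|---|---|
| Fixed | $\Omega(N\sqrt T)$ |
| Geometric (equivalently, discount factor $1-1/T$) | $\tilde\Theta(NT^{1/3})$ |
| Weibull with fixed shape $k>0$ | $\tilde\Theta(NT^{k/(2k+1)})$ |
| $H\le T/2$ guaranteed periods, then geometric | $\tilde\Theta(N(\sqrt H+T^{1/3}))$ |

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives consequences and extensions, and Section 7 concludes.

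## 2. Literature Review

### 2.1. Inventory Control with Demand Learning

Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) study learning from censored demand with unlimited supply. In that setting, a density bounded below gives logarithmic regret, and unrestricted demand forces order $\sqrt T$ (see Zhang et al. 2020). Chen and Ma (2024) obtain the intermediate rates by restricting the demand law near the critical fractile. Our rates require no such restriction.

We use the established idea of approaching the best stock level from above, so that past sales remain informative (Yuan et al. 2021; see also Amiri et al. 2026). The moving fractile plays a role similar to the margin condition in bandits with covariates (Goldenshluger and Zeevi 2009). Here, however, its movement depends on the learner's own decisions. Controlling that dependence is the main step of our upper bound (Lemma 3).

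### 2.2. One-Warehouse Multistore System

The model without warehouse replenishment goes back to Jackson (1988). For known demand, Miao et al. (2022) analyze static Lagrangian policies, and Chao et al. (2025) analyze adaptive ones. The closest learning results are those of Bekci et al. (2023) and the multiwarehouse extension by Miao et al. (2023). Both assume a fixed horizon and obtain square-root regret.

Our regret decomposition follows the re-solving literature (Jasin and Kumar 2012, Vera and Banerjee 2021). In that literature, Besbes et al. (2022) and Zhang (2026) find families of polynomial rates that are determined by the reward distribution and measured against a hindsight benchmark.

### 2.3. Uncertain Horizons

That the price of an exhaustible stock rises under discounting is due to Hotelling (1931). Bai et al. (2023) use survival-weighted fluid relaxations, as we do, with known demand. Balseiro et al. (2023) study competitive ratios under horizon uncertainty. Araman and Caldentey (2009) and Farias and Van Roy (2010) study Bayesian pricing of a finite stock with discounting. To our knowledge, the effect of the season law on the minimax cost of inventory learning has not been determined before.

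## 3. Model Description and Formulations

### 3.1. Model Primitives

A warehouse holds $W$ units and serves stores $i=1,\dots,N$, which start empty. The demand vectors $(D_{i,t})_{i\le N}$ are i.i.d. over time. The season consists of periods $1,\dots,\tau$, where $\tau$ is independent of demand. Let
$$p_t:=\mathbb P(\tau\ge t),\qquad T:=\mathbb E\tau<\infty .$$
The case $\tau\equiv T$ with independent stores is the model of Bekci et al. (2023).

Store $i$ has unit holding cost $h_i$, lost-sales cost $b_i$, and shipment cost $c_i$. As in that paper, $c_i$ is net of the unit disposal cost $w$ at the warehouse. The margin is $r_i:=b_i-c_i$.

### 3.2. The Decision-Making Process and the Optimization Problem

Let $W_t$ be the unsold stock in the whole system at the start of period $t$. The decision maker raises each store's inventory from $I_{i,t}$ to $y_{i,t}\ge I_{i,t}$, subject to $\sum_i y_{i,t}\le W_t$. Store $i$ sells $\min(y_{i,t},D_{i,t})$ and carries over $I_{i,t+1}=(y_{i,t}-D_{i,t})^+$. Total sales are $S_t=W_t-W_{t+1}$.

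A policy specifies what to do while the season lasts. We may therefore run it for all $t\ge1$ and weight period $t$ by $p_t$. Shipments equal sales plus final store inventory, so the expected cost of a policy $\pi$ is
$$V^\pi=wW+T\sum_i b_i\,\mathbb E D_{i,1}-J(\pi)+\mathbb E\sum_i c_iI_{i,\tau+1},\tag{1}$$
where
$$J(\pi):=\sum_{t\ge1}p_t\sum_i\mathbb E\big[(r_i+h_i)\min(y_{i,t},D_{i,t})-h_iy_{i,t}\big].$$

### 3.3. Demand Learning and Regret

A learning policy knows the costs, $W$, the sequence $(p_t)$, and the constants in Section 3.5. It observes only sales. Let $V^*$ be the optimal cost among policies that also know the demand law. The regret is
$$\mathcal R(\pi):=V^\pi-V^*.$$

### 3.4. Lagrangian Relaxation–Based Benchmark

We use the marginal form of the newsvendor problem. A *layer* $z=(i,x)$ is the stock at height $x\ge0$ in store $i$. It is stocked in period $t$ if $x<y_{i,t}$, and it then sells if $D_{i,t}>x$. Let $B_t$ be the set of stocked layers. Integrals over layers mean $\sum_i\int dx$, and $|\cdot|$ denotes the corresponding measure.

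The sale probability, expected profit, and *yield* of layer $z$ are
$$f_z:=\mathbb P(D_{i,1}>x),\qquad g_z:=(r_i+h_i)f_z-h_i,\qquad \rho_z:=\Big(r_i+h_i-\frac{h_i}{f_z}\Big)^+,\tag{2}$$
with $\rho_z=0$ if $f_z=0$. Thus $g_z^+=f_z\rho_z$ and $\rho_z\le r_i$.

For a price $\lambda\ge0$, define
$$G_t(z;\lambda):=p_tg_z-\lambda f_z,\qquad \mathcal L_t(\lambda,v):=\lambda v+\sum_{s\ge t}\int G_s(z;\lambda)^+dz .$$
The relaxation stocks layer $z$ in period $t$ when $p_t\rho_z>\lambda$. The loss from stocking $B_t$ instead is
$$\Delta_t(\lambda):=\int G_t(z;\lambda)^+dz-\int_{B_t}G_t(z;\lambda)\,dz\ \ge0 .$$

**Lemma 1.** *Fix $t\ge1$ and $\lambda\ge0$, and condition on the history before period $t$. Every policy, even one that observes demand, satisfies*
$$\mathbb E\sum_{s\ge t}p_s\int_{B_s}g_z\,dz=\mathcal L_t(\lambda,W_t)-\lambda\,\mathbb EW_\infty-\sum_{s\ge t}\mathbb E\Delta_s(\lambda).$$
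*For $t=1$, the left side is $J(\pi)$.*

*Proof.* The set $B_s$ is chosen before the demand of period $s$, so $\mathbb ES_s=\mathbb E\int_{B_s}f_z\,dz$. Substitute $p_sg_z=G_s(z;\lambda)+\lambda f_z$ and use $\sum_{s\ge t}S_s=W_t-W_\infty$. ∎

If $p_s=0$ for $s>H$, the losses after period $H$ and the term $\lambda\mathbb EW_\infty$ add up to $\lambda\mathbb EW_{H+1}$.

The quantity that the relaxation sells from period $t$ onward is
$$Q_t(\lambda):=\int f_z\,\#\{s\ge t:p_s\rho_z>\lambda\}\,dz .\tag{3}$$
This function is nonincreasing and right-continuous, and it is finite for $\lambda>0$. The *current price* is
$$\lambda_t:=\min\{\lambda\ge0:Q_t(\lambda)\le W_t\}.\tag{4}$$
It minimizes the convex function $\mathcal L_t(\cdot,W_t)$, whose right derivative is $W_t-Q_t(\cdot)$.

### 3.5. Technical Assumptions

**Assumption 1.** *Demand lies in $[\underline D,\overline D]$, where $\underline D>0$. The costs satisfy $0<r_i\le1$, $0\le c_i\le1$, and $0<\underline h\le h_i\le1$.*

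In particular, $\rho_z\le1$ and $\lambda_t\le p_t$.

**Assumption 2 (scarce stock).** *$W\le Q_1(\underline\lambda)$ for a constant $\underline\lambda\in(0,1/2)$.*

Layers below $\underline D$ have yield $r_i$. Assumption 2 therefore holds whenever $W\le\underline D\sum_i\#\{t:p_tr_i>\underline\lambda\}$, which can be checked without knowing demand. For a geometric or fixed-shape Weibull season with margins bounded below, the usual scaling $W=O(NT)$ suffices.

**Assumption 3 (no predictable end date).** *$t\,\mathbb P(\tau=t)\le K$ for all $t$, where $K\ge1$.*

Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ depend only on $\underline D,\overline D,\underline h,\underline\lambda$, and $K$.

**Definition 1.** An interval of periods $[s,t]$ is a *lull* if $p_s-p_t\le t^{-1/2}$. For $q\in(0,1]$, let
$$\Psi(q):=\max\Big\{\frac{t-s+1}{\sqrt t}:\ [s,t]\text{ is a lull and }p_t\ge q\Big\}.$$

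During a lull, the survival probability moves by less than the statistical error. Since $tp_t\le T$, we have $1\le\Psi(q)\le\sqrt{T/q}$. A fixed season has $\Psi(q)=\sqrt T$.

## 4. Proposed Algorithm for Censored Demand

### 4.1. The Algorithm and Its Performance

The algorithm begins by stocking every layer below $\overline D$. In each period, it estimates the current price and permanently retires the layers that are clearly unprofitable at that price. A surviving layer has been stocked in every past period, so its data are uncensored.

The parameters are
$$M:=\frac4{\underline h},\qquad \overline T:=\#\{t:p_t\ge\underline\lambda/4\},\qquad \Lambda:=\log(3N\overline T),\qquad \delta_t:=8KM\sqrt{\Lambda/t}.$$
Let $t_0$ be the first $t$ with $\delta_t\le\underline\lambda/16$, and let $W_{\min}:=5KN\overline Dt_0/\underline\lambda$. Note that $\overline T\le4T/\underline\lambda$ and $t_0=O(\Lambda)$.

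**Algorithm 1 (Layer Retirement, LR).** If $W\le W_{\min}$, never ship. Otherwise, for $t=1,2,\dots$:

1. If $W_t<N\overline D$ or $t>\overline T$, set $\zeta:=t$ and never ship again.
2. If $t<t_0$, let $A_t:=\{(i,x):x<\overline D\}$.
3. If $t\ge t_0$, then for each $z=(i,x)\in A_{t-1}$ let $\hat f_z$ be the fraction of past periods in which sales at store $i$ exceeded $x$. Compute $\hat\rho_z$, $\hat Q_t$, and $\hat\lambda_t$ from (2)–(4), using $\hat f$ and integrating over $A_{t-1}$ only. Set
$$A_t:=\{z\in A_{t-1}:\ p_t\hat\rho_z>\hat\lambda_t-2\delta_t\}.$$
4. The layers of store $i$ in $A_t$ form an interval $[0,a_{i,t})$. Set $y_{i,t}:=\max(a_{i,t},I_{i,t})$.

The set in step 4 is an interval because $\hat f$ is a nonincreasing, right-continuous step function of $x$. The shipments are feasible because $\sum_iy_{i,t}\le N\overline D\le W_t$. If demand and $\overline D$ are integers, so are all shipments.

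**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal R(\pi^{\rm LR})\le C\,N\,\Psi(\underline\lambda/4)\,\log^2(2NT).$$

### 4.2. Proof of Theorem 1

Let $U_t:=\mathcal L_t(\lambda_t,W_t)$. Then $U_t\le\mathcal L_t(1,W_t)=W_t$. By (1) and Lemma 1,
$$\mathcal R(\pi^{\rm LR})\le U_1-J(\pi^{\rm LR})+N\overline D.\tag{5}$$
If $W\le W_{\min}$, the right side is $O(N\Lambda)$, and we are done.

Assume that $W>W_{\min}$. Assumption 2 gives $W\le N\overline D\,\overline T$. Hence $\overline T>t_0$ and $\zeta>t_0$.

Let $\mathcal E$ be the event that
$$\Big|\sum_{j\le n}\mathbf 1\{D_{i,j}>x\}-nf_{(i,x)}\Big|\le\sqrt{n\Lambda}\qquad\text{for all }i,\ x,\text{ and }n\le\overline T.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function of $n$ i.i.d. samples has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. A union bound gives $\mathbb P(\mathcal E^c)\le1/\overline T$.

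We also use two consequences of (2). A layer with positive yield has $f_z>h_i/(r_i+h_i)\ge2/M$. The yield is an $M$-Lipschitz function of $f_z$.

#### 4.2.1. Sensitivity of Sales to the Price

**Lemma 2.** *For $\lambda\ge0$ and $\delta\ge K/t$,*
$$Q_t(\lambda)\ge\Big(1+\frac{\delta}{2K}\Big)Q_t(\lambda+\delta),\qquad Q_{t+1}(\lambda)\ge Q_t(\lambda+K/t).$$
*The same holds if (3) is restricted to a set of layers or computed from $\hat f$.*

*Proof.* Assumption 3 gives
$$p_{m+j}\ge p_m-Kj/m\qquad(m\ge1,\ j\ge0).\tag{6}$$
Suppose that a layer is counted in $Q_t(\lambda+\delta)$ for periods $t,\dots,m$. Since its yield is at most one, (6) shows that it is counted in $Q_t(\lambda)$ for at least $\lfloor\delta m/K\rfloor\ge\delta m/(2K)$ further periods. This proves the first inequality.

For the second, if $s\ge t$ and $p_s\rho_z>\lambda+K/t$, then $p_{s+1}\rho_z>\lambda$. ∎

The second inequality gives $Q_t(\lambda_{t+1}+K/t)\le W_{t+1}\le W_t$. Thus $\lambda_{t+1}\ge\lambda_t-K/t$. Prices lie in $[0,1]$, so on every sample path
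$$\sum_{t\le\overline T}|\lambda_{t+1}-\lambda_t|\le1+2K(1+\log\overline T).\tag{7}$$

The first inequality, Assumption 2, and $W>W_{\min}$ give
$$Q_{t_0}(\underline\lambda/2)\ge\Big(1+\frac{\underline\lambda}{4K}\Big)(W-N\overline Dt_0)>W .$$
Therefore
$$\lambda_{t_0}>\underline\lambda/2.\tag{8}$$

#### 4.2.2. The Price Does Not Fall Back

A large fall in the price would cause two problems. Retired layers could become profitable again, and a surviving layer could remain borderline for a long time. The next lemma rules out such a fall.

**Lemma 3.** *On $\mathcal E$, the following hold for $t_0\le t\le\zeta$.*

*(a) $\lambda_t>\lambda_u-\delta_u$ for all $u\in[t_0,t)$.*

*(b) If $t<\zeta$, every $z\in A_{t-1}\setminus A_t$ has $p_t\rho_z\le\lambda_t-\delta_t$, and every $z\in A_t$ has $p_t\rho_z>\lambda_t-3\delta_t$.*

*Proof.* We use induction on $t$.

*Part (a).* There is nothing to prove for $t=t_0$. For $t>t_0$, choose $u\in[t_0,t)$ to maximize $\beta:=\lambda_u-\delta_u$. By (8), $\beta>0$. Part (b) for earlier periods shows that a layer retired in period $j<t$ has $p_j\rho_z\le\beta$. Since $p_j$ is nonincreasing, every layer with $p_j\rho_z>\beta$ is stocked in period $j$, for each $j<t$.

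For a layer $z$, let $X_z$ be the number of periods in $[u,t)$ in which it is stocked and sells. Let $Y_z:=\#\{s\ge t:p_s\rho_z>\beta\}$. Then
$$\int(X_z+f_zY_z)\,dz=W_u-W_t+Q_t(\beta).\tag{9}$$

Consider a layer with $p_u\rho_z\ge\lambda_u$. Let $m\ge u$ be the last period with $p_m\rho_z\ge\lambda_u$, and put $e:=\lceil4M\sqrt{m\Lambda}\rceil$. Then
$$e<8M\sqrt{m\Lambda}\le\delta_um/K\le m .$$
By (6), $p_j\rho_z>\beta$ for all $j\le m+e$. Each period in $[u,m+e]$ is therefore either a period before $t$ in which the layer is stocked, or a period counted in $Y_z$.

On $\mathcal E$, sales over the periods of the first kind differ from their mean by at most $\sqrt{u\Lambda}+\sqrt{2m\Lambda}\le3\sqrt{m\Lambda}$. Since $f_ze\ge8\sqrt{m\Lambda}$,
$$X_z+f_zY_z\ge f_z(m+e-u+1)-3\sqrt{m\Lambda}>f_z(m-u+1).$$

The integral of $f_z(m-u+1)$ over these layers is the left limit $Q_u(\lambda_u-)$. By (4), this limit is at least $W_u>0$, so the layers have positive measure. Hence (9) is strictly greater than $W_u$. This gives $Q_t(\beta)>W_t$, that is, $\lambda_t>\beta$.

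*Part (b).* Let $Q^A$ be $Q_t$ restricted to $A_{t-1}$. Replacing $Q_t$ by $Q^A$ in (4) does not change $\lambda_t$. This is clear for $t=t_0$. For $t>t_0$, the two functions agree on $[\beta,\infty)$, and both exceed $W_t$ at $\beta$.

On $\mathcal E$, we have $|\hat f_z-f_z|\le2\sqrt{\Lambda/t}$ on $A_{t-1}$. Put $\eta:=2M\sqrt{\Lambda/t}$, so that $|\hat\rho_z-\rho_z|\le\eta$. Let $\lambda\ge0$. If $p_s\hat\rho_z>\lambda+\eta$, then $p_s\rho_z>\lambda$. In that case $f_z\ge2/M$, and so $\hat f_z\le(1+\eta)f_z$. It follows that
$$\hat Q_t(\lambda+\eta)\le(1+\eta)Q^A(\lambda).$$
Lemma 2 with $\delta=2K\eta$ now gives $\hat Q_t(\lambda+(2K+1)\eta)\le Q^A(\lambda)$.

The same argument applies with $\hat Q_t$ and $Q^A$ exchanged. Hence $|\hat\lambda_t-\lambda_t|\le(2K+1)\eta$, and
$$\big|(p_t\hat\rho_z-\hat\lambda_t)-(p_t\rho_z-\lambda_t)\big|\le(2K+2)\eta\le\delta_t .$$
Both claims follow from the rule in step 3. ∎

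By (8) and Lemma 3(a), on $\mathcal E$ we have
$$\lambda_t>7\underline\lambda/16\qquad(t_0\le t\le\zeta).\tag{10}$$
Since $\lambda_\zeta\le p_\zeta$, it follows that $\zeta\le\overline T$. Thus on $\mathcal E$ the algorithm stops with $W_\zeta<N\overline D$.

#### 4.2.3. Regret Decomposition

Because $\lambda_t$ minimizes $\mathcal L_t(\cdot,W_t)$,
$$\begin{aligned}U_t-U_{t+1}&\le\mathcal L_t(\lambda_{t+1},W_t)-\mathcal L_{t+1}(\lambda_{t+1},W_{t+1})\\&=\lambda_{t+1}S_t+\int G_t(z;\lambda_{t+1})^+dz\\&\le\lambda_tS_t+\int G_t(z;\lambda_t)^+dz+N\overline D\,|\lambda_{t+1}-\lambda_t|.\end{aligned}$$
Given the past, the first two terms in the last line have expectation $p_t\int_{B_t}g_z\,dz+\Delta_t(\lambda_t)$.

Sum over $t<\zeta$ and use (7). The terminal value satisfies
$$\mathbb EU_\zeta\le N\overline D+W\,\mathbb P(\mathcal E^c)\le2N\overline D.$$
After shipping stops, every store empties within $d:=\lceil\overline D/\underline D\rceil$ periods, at a total holding cost of $O(N)$. Finally, $\Delta_t(\lambda_t)\le2N\overline D$ always, which bounds the contributions of the periods before $t_0$ and of the event $\mathcal E^c$. With (5), we obtain
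$$\mathcal R(\pi^{\rm LR})\le CN\Lambda+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t_0\le t<\zeta}\Delta_t(\lambda_t)\Big].\tag{11}$$

#### 4.2.4. Bound on the Stocking Errors

Work on $\mathcal E$, with $t_0\le t<\zeta$. By Lemma 3, no layer outside $A_t$ has $G_t(z;\lambda_t)>0$. By Lemma 3(b) and (10), every layer in $A_t$ has $\rho_z>\underline\lambda/4$ and $G_t(z;\lambda_t)>-3\delta_t$. Let
$$Z_t:=\{z\in A_t:p_t\rho_z<\lambda_t\}.$$
Then
$$\Delta_t(\lambda_t)\le3\delta_t|Z_t|+2|B_t\setminus A_t|.\tag{12}$$

The last term comes from carried-over stock. Unrolling step 4 gives
$$y_{i,t}=\max_{j\le t}\,(a_{i,j}-D_{i,j}-\dots-D_{i,t-1})\le a_{i,t-d},$$
where $a_{i,j}:=\overline D$ for $j\le0$. The inequality holds because the targets are nonincreasing and any $d$ demands total at least $\overline D$. Telescoping gives $\sum_t|B_t\setminus A_t|\le Nd\overline D$.

For the first term, fix a layer $z$ and a block $[n,2n)$, where $n$ is a power of two. Let $u\le t$ be the first and last periods $j$ of the block with $z\in Z_j$, if there are any. Lemma 3 gives
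$$p_u\rho_z<\lambda_u<\lambda_t+\delta_u<p_t\rho_z+4\delta_n .$$
Hence $p_u-p_t\le16\delta_n/\underline\lambda$.

Cover $[p_t,p_u]$ by $O(\sqrt\Lambda)$ intervals of length $(2n)^{-1/2}$. The periods $j\in[u,t]$ for which $p_j$ lies in one such interval form a lull, with $p_j\ge\underline\lambda/4$. That lull has at most $\Psi(\underline\lambda/4)\sqrt{2n}$ periods.

The layer therefore belongs to $Z_j$ in $O(\Psi(\underline\lambda/4)\sqrt{n\Lambda})$ periods of the block, and it costs at most $3\delta_n$ in each. Integrating over layers and summing over blocks,
$$\sum_{t_0\le t<\zeta}\delta_t|Z_t|\le CN\,\Psi(\underline\lambda/4)\,\Lambda\log(2\overline T).$$
Together with (11) and (12), this proves Theorem 1. ∎

## 5. Lower Bound

**Theorem 2.** *Let $N\ge2$, and let $\tau$ either satisfy Assumption 3 or be deterministic. Take $r_i=h_i=1$ and $c_i=0$. There are a stock level $W$ and a finite family of demand laws satisfying Assumption 2 such that every policy, even one that observes demand, has*
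$$\mathcal R(\pi)\ge c\,N\,\Psi(2\underline\lambda)-CN$$
*under one of these laws. In each law, the stores are independent, and demand takes the values $1$ and $2$, each with probability at least $1/4$. For deterministic $\tau$, the constants depend only on $\underline\lambda$.*

For $\tau\equiv T$, these instances satisfy the discrete-demand assumptions of Bekci et al. (2023). Their $\tilde O(N\sqrt T)$ rate for that case is thus optimal up to logarithms even when stock is scarce. With ample stock, a square-root bound already follows from the newsvendor problem.

### 5.1. The Instances

We pair the stores and perturb the two stores of each pair in opposite directions. The relaxation then sells the same total quantity in every instance, so the stock level does not reveal which store is better.

Let $[s,t]$ attain $\Psi(2\underline\lambda)$, and put $\epsilon:=1/(20\sqrt t)$. Cover $[p_t,p_s]$ by $\lceil10/\underline\lambda\rceil$ intervals of length $2\underline\lambda\epsilon$. One of them gives a window $[t_1,t_2]\subseteq[s,t]$ with
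$$t_2-t_1+1\ge c\,(t-s+1),\qquad p_{t_1}-p\le\epsilon p,\qquad\text{where }p:=p_{t_2}\ge2\underline\lambda .$$

In each pair, one store is *good*, with $\mathbb P(D=2)=2/3+\epsilon$. The other is *bad*, with $\mathbb P(D=2)=2/3-\epsilon$. An unpaired store is bad. The family consists of all $2^{\lfloor N/2\rfloor}$ assignments.

Set $\lambda:=p/2$ and $W:=Q_1(\lambda)$. This $W$ is the same for all assignments, and Assumption 2 holds because $\lambda\ge\underline\lambda$.

Call the layers in $[0,1)$ *base* layers and those in $[1,2)$ *top* layers. Base layers have $G_j(z;\lambda)=p_j-\lambda$. Top layers have
$$G_j(z;\lambda)=\frac{p_j-p}3\pm\epsilon\Big(2p_j-\frac p2\Big),$$
with the plus sign at good stores. For $j\in[t_1,t_2]$, this is at least $\epsilon p$ at a good store and at most $-\epsilon p$ at a bad store.

### 5.2. Loss of a Learning Policy

We apply Assouad's method (see Tsybakov 2009). Fix a pair, the assignments of all other pairs, and a period $j\in[t_1,t_2]$. Let $x,x'\in[0,1]$ be the stocked portions of the pair's top layers, and put $\xi:=(1-x+x')/2\in[0,1]$. The pair contributes at least $2\epsilon p\,\xi$ to $\Delta_j(\lambda)$ if its first store is good, and at least $2\epsilon p(1-\xi)$ otherwise.

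The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. The histories under the two assignments therefore have divergence at most $40\epsilon^2t=1/10$. By Pinsker's inequality, their total variation distance is below $1/2$. The expected contribution, averaged over the two assignments, is thus at least $\epsilon p/2$.

Sum over pairs and periods, and average over all assignments. By Lemma 1, some assignment satisfies
$$\mathcal L_1(\lambda,W)-J(\pi)\ge\lfloor N/2\rfloor(t_2-t_1+1)\frac{\epsilon p}2\ge cN\Psi(2\underline\lambda).\tag{13}$$

### 5.3. Loss of an Informed Policy

To turn (13) into a regret bound, we show that a policy that knows the assignment nearly attains $\mathcal L_1(\lambda,W)$. The policies below use levels 1 and 2. At most one unit is then carried over at each store, so carried-over stock never exceeds the next level.

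**Case 1: Assumption 3 holds.** Let $m$ be the last period with $p_m>\lambda$. Stock each top layer exactly when $G_j(z;\lambda)>0$, which can happen only for $j\le m$. Stock all base layers until the first period $\zeta$ with $W_\zeta<2N$, and stop all shipments then.

Let $Y$ be the largest absolute deviation of cumulative top-layer sales from their mean under the unstopped plan. Doob's inequality gives $\mathbb EY^2\le Nm$.

Since $W=Q_1(\lambda)$, for $j\le\zeta$ the stock $W_j$ is within $Y$ of $N(m-j+1)$ plus the expected top-layer sales still planned. Those planned sales are nonnegative and vanish for $j>m$. As $0\le W_\zeta<2N$, we obtain
$$|\zeta-m|\le1+Y/N.$$

Assumption 3 and $p_{m+1}\le\lambda<p_m$ give $|p_j-\lambda|\le2K(1+|j-m|)/m$ for $j\ge m/2$. The same bound is trivial for $j<m/2$. The loss $\Delta_j(\lambda)$ vanishes unless $j$ lies between $m$ and $\zeta$, inclusive, and there it is at most $2N|p_j-\lambda|$. By Lemma 1, this policy falls short of $\mathcal L_1(\lambda,W)$ by at most
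$$2N+\frac{4KN}m\,\mathbb E(2+Y/N)^2=O(N).$$

**Case 2: $\tau\equiv T$.** Here $t=T$ and $\lambda=1/2$. Also $W=NT+B$, where $B$ is the expected top-layer demand of the good stores over the season.

Stock the base layers and the good top layers throughout. Stock the bad top layers in the first $\lceil T^{3/4}\rceil$ periods. Drop all top layers once their cumulative sales exceed $B-N$. Shipments through period $j$ total at most $Nj+B$, so the policy is feasible.

Let $X$ be the top-layer sales that would occur without the dropping rule. Then $\mathbb EX-B=\Theta(NT^{3/4})$ and $\operatorname{Var}X\le NT$. There are three losses in Lemma 1.

- Stocking bad layers costs $O(\epsilon NT^{3/4})$.
- The expected sales forgone by dropping good layers are at most $\mathbb E(X-B+N)^+=O(NT^{3/4})$. Each unit costs $O(\epsilon)$.
- The expected stock left after period $T$ is at most
$$N+\mathbb E(B-X)^+\le N+\frac{\operatorname{Var}X}{4(\mathbb EX-B)}=O(N+T^{1/4}).$$

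The total is $O(NT^{1/4})$, whereas $\Psi(2\underline\lambda)=\sqrt T$.

Since $c_i=0$, the regret is the difference in $J$ between the optimal informed policy and $\pi$. Subtracting either bound from (13) and adjusting the constants proves Theorem 2. ∎

## 6. Consequences and Extensions

### 6.1. Rates for Specific Season Laws

Fix $\underline D\le1$, $\overline D\ge2$, $\underline h$, and $\underline\lambda$. The *minimax regret* is the smallest worst-case regret that a learning policy can achieve over the instances satisfying Assumptions 1 and 2.

**Corollary 1.** *Let $N\ge2$, and let $\sigma$ be sufficiently large.*

*(a) If $p_t=\exp(-((t-1)/\sigma)^k)$ for a fixed $k>0$, the minimax regret is $\tilde\Theta(NT^{k/(2k+1)})$. The constants may depend on $k$.*

*(b) If $\tau$ is an integer $H\in[0,\sigma]$ plus a geometric variable on $\{1,2,\dots\}$ with mean $\sigma$, the minimax regret is $\tilde\Theta(N(\sqrt H+T^{1/3}))$.*

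*Both statements hold with censored and with uncensored demand.*

*Proof.* In both cases $T=\Theta(\sigma)$. By Theorems 1 and 2, it suffices to verify Assumption 3 and to find the order of $\Psi(q)$ for fixed $q\in(0,1)$.

(a) The Weibull density at $x$ is at most $k/(2x)$, so we may take $K=\max(1,k)$. For $n:=\lfloor\sigma^{2k/(2k+1)}\rfloor$, we have $p_1-p_n\le(n/\sigma)^k\le n^{-1/2}$. Hence $\Psi(q)\ge\sqrt n$ for large $\sigma$.

Conversely, a lull $[s,t]$ with $t\ge2$ and $p_t\ge q$ satisfies
$$t^{-1/2}\ge p_s-p_t\ge q\min(1,k)\,(t-s)(t-1)^{k-1}\sigma^{-k}.$$
Therefore
$$\frac{t-s+1}{\sqrt t}\le1+\min\{\sqrt t,\ C(\sigma/t)^k\}=O(\sigma^{k/(2k+1)}).$$

(b) Here $t\,\mathbb P(\tau=t)\le tp_t/\sigma\le T/\sigma\le2$. The intervals $[1,H+1]$ and $[1,\lfloor\sigma^{2/3}\rfloor]$ are lulls. Any lull $[s,t]$ with $p_t\ge q$ has length at most $\min\{t,\ H+1+\sigma/(q\sqrt t)\}$. Thus $\Psi(q)=\Theta(\sqrt H+\sigma^{1/3})$. ∎

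Scarcity is essential to these rates. With unlimited stock, the price is zero and the critical fractile does not move. The usual newsvendor difficulty then persists at least until the median end date.

### 6.2. Demand with a Density

The same algorithm performs better on regular demand, without being told that the demand is regular.

**Corollary 2.** *Suppose that Assumptions 1–3 hold, that all stores have the same margin $r$, and that each $D_{i,1}$ has a density of at least $\underline f>0$ on $[\underline D,\overline D]$. Then $\mathcal R(\pi^{\rm LR})\le CN\log^2(2NT)$, where $C$ also depends on $\underline f$.*

*Proof.* We have $\lambda_t\le p_tr$, so $Z_t$ contains no layer below $\underline D$. On $\mathcal E$, the yields of the layers in $Z_t$ are positive and lie in an interval of length $12\delta_t/\underline\lambda$. Where it is positive, the yield decreases in $x\in[\underline D,\overline D]$ at rate at least $\underline h\,\underline f$. Hence $|Z_t|\le CN\delta_t$. Substitute this into (11) and (12), and use $\sum_{t\le\overline T}\delta_t^2=O(\Lambda\log(2\overline T))$. ∎

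### 6.3. A Hard Deadline

Assumption 3 cannot be removed from Theorem 1. With a deadline, the retailer must decide early how much stock to keep for the rest of the season, and an error in either direction has a linear cost.

**Proposition 1.** *For every $N$ and all large $H$, there is a season law on $\{1,\dots,H\}$ with $T=\Theta(H)$ and $\Psi(q)=O(T^{1/3})$ for all $q>0$, under which every policy has worst-case regret $\Omega(N\sqrt T)$. The instances satisfy Assumptions 1 and 2 with $\underline\lambda=1/5$, and all stores have the same realized demand, in $\{1,2,3\}$. The bound holds even if demand is observed.*

*Proof.* Let $n:=\lfloor\gamma H\rfloor$, where $\gamma\le1/2$ is an absolute constant chosen below. Let $p_t$ interpolate linearly between $p_1=1$, $p_{n+1}=0.5$, and $p_H=0.45$, with $p_t=0$ for $t>H$. Each of the periods $1,\dots,H$ ends the season with probability at least $1/(20H)$. A lull ending at $t\le H$ thus has length at most $\min\{t,1+20H/\sqrt t\}$, and so $\Psi(q)=O(H^{1/3})$.

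Take $r_i=h_i=1$, $c_i=0$, and $\theta:=1/(10\sqrt n)$. For $\nu\in\{0,1\}$, let
$$\mathbb P_\nu(D>1)=0.9+\nu\theta,\qquad\mathbb P_\nu(D>2)=0.6,\qquad W:=N(1.9H+0.3n).$$
The three unit tiers of layers have yields $1$, at least $8/9$, and $1/3$. Hence $Q_1(1/5)\ge N(1.9H+0.48n)\ge W$.

*Learning policy.* For every $\lambda\in[1/6,1/3]$, it is optimal in the relaxation to stock exactly the two lower tiers in periods $n+1,\dots,H$. On this interval, $\mathcal L_{n+1}(\lambda,v)$ is therefore linear in $\lambda$ with slope $v-v_\nu$, where
$$v_\nu:=N(H-n)(1.9+\nu\theta).$$
Bound the first $n$ periods at price $1/4$, as in Lemma 1. From period $n+1$, apply Lemma 1 at the better endpoint of $[1/6,1/3]$. This gives
$$J(\pi)\le\mathcal L_1(1/4,W)-\tfrac1{12}\,\mathbb E_\nu|W_{n+1}-v_\nu|.$$

The two laws of the first $n$ demands have divergence at most $14n\theta^2=0.14$, so their total variation distance is below $1/2$. For at least one $\nu$,
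$$\mathbb E_\nu|W_{n+1}-v_\nu|\ge\frac{v_1-v_0}4\ge\frac{N\sqrt H}{80\sqrt\gamma}.$$

*Informed policy.* Order up to 3 in the first $\lfloor n/2-\nu\theta H/0.6\rfloor$ periods and up to 2 afterward. Stop shipping when $W_t<3N$.

Relative to the relaxation at price $1/4$, the top tier is retired $O(\theta H)$ periods early. Each such period costs $O(N\theta H/n)$, for a total of $O(N/\gamma^2)$.

Without the stop, sales through period $H$ have mean $W-O(N)$ and standard deviation $O(N\sqrt H)$. Each period of the unstopped plan sells at least $N$ units. Thus the expected leftover stock is $O(N\sqrt H)$, and the expected number of periods lost to the stop is $O(\sqrt H)$. By Lemma 1, the policy falls short of $\mathcal L_1(1/4,W)$ by at most $C_0N(\sqrt H+\gamma^{-2})$, where $C_0$ is absolute.

Choose $\gamma$ so that $1/(960\sqrt\gamma)\ge3C_0$. The regret is then at least $C_0N\sqrt H$ for large $H$. ∎

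## 7. Conclusion

Without a density assumption, the $\tilde O(N\sqrt T)$ rate for the OWMS problem cannot be improved by more than logarithmic factors when the season is fixed and $N\ge2$. With scarce stock and a random season, it can be improved by a power of $T$. For Weibull seasons, the optimal exponent is $k/(2k+1)$, and censoring costs at most logarithmic factors.

Several questions remain. Our bounds differ by a squared logarithm, and the lower bound in Theorem 2 needs two stores. For season laws that violate Assumption 3, Proposition 1 shows that lulls alone do not determine the regret, and we do not have a general formula. Finally, our results do not address the logarithmic conjecture of Bekci et al. (2023), which concerns a regular density and a fixed season.
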